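# On the Existence of a Common Worst-Case Distribution in Distributionally Robust k-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributionally robust $k$-sum optimization, a solution is charged the expected sum of its $k$ largest costs under the worst joint distribution with given marginals. That distribution depends on the solution. In this paper, we ask for which families of solutions one joint distribution is worst for all of them, whatever the marginals. The answer is given by the odd cycles of the incidence graph of the family. For the bottleneck objective ($k=1$), a common worst-case distribution always exists if and only if every odd cycle has at least two chords, that is, the incidence matrix is strongly unimodular. If each solution may be assigned its own value of $k$, the exact condition is three chords. For a common value $k\ge2$ and solutions with more than $k$ elements, two chords are necessary, three are sufficient, and neither number can be improved. We also determine the families for which one distribution is worst for all $k$ at once, and give consequences for randomized solutions and submodularity.

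## 1 Introduction

Let $\mathcal N=\{1,\dots,n\}$ be a set of elements and let $\mathcal F$ be a finite family of nonempty subsets of $\mathcal N$, the feasible solutions. A set may be listed more than once. For $\mathbf c\in\mathbb R^n_+$, write $h_k(S;\mathbf c)$ for the sum of the $\min(k,|S|)$ largest costs in $S$. Each random cost $\tilde c_i$ has a known marginal distribution on $\mathbb R_+$ with finite mean. The joint distribution may be any member of the Fréchet class $\mathcal P$ of distributions with these marginals. Dhara and Natarajan [10] introduced the problem

$$\min_{S\in\mathcal F} Z_k(S),\qquad Z_k(S)=\max_{P\in\mathcal P}\mathbb E_P\,h_k(S;\tilde{\mathbf c}).\tag{1.1}$$

For finitely supported marginals, they reduced (1.1) to polynomially many minimum sum problems and constructed a distribution attaining the maximum. They also proved that $Z_k$ is monotone and submodular.

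Their distribution is built for one solution at a time. We ask when the adversary can choose the distribution first and lose nothing against any solution. In that case the robust model is a stochastic model, and one stress test is exact for every solution.

Formally, let $\kappa=(k_S)_{S\in\mathcal F}$ be positive integers. We call $P\in\mathcal P$ a *common worst-case distribution* if

$$\mathbb E_P\,h_{k_S}(S;\tilde{\mathbf c})=Z_{k_S}(S),\qquad\forall S\in\mathcal F.\tag{1.2}$$

The family is *$\kappa$-compatible* if such a distribution exists for every choice of marginals. When all $k_S$ equal $k$, we say *$k$-compatible*.

The *incidence graph* $G$ is the bipartite graph on $\mathcal N\cup\mathcal F$ with an edge $iS$ whenever $i\in S$. A cycle of $G$ is *odd* or *even* according to the number of sets on it. Thus an odd cycle has $2 \pmod 4$ edges. A *chord* is an edge that joins two vertices of a cycle and does not belong to the cycle. The following table gives necessary and sufficient conditions for compatibility.

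| Costs | $k=1$ | Every $\kappa$ | All $k$ at once (distinct sets) |
|---|---|---|---|
| In $\{0,1\}$ | Every odd cycle has a chord | Totally unimodular incidence matrix | Totally unimodular incidence matrix |
| Arbitrary | Every odd cycle has at least two chords | Every odd cycle has at least three chords | Every cycle is even and contains only two-element sets |

The first row restates classical integrality theorems, and the second row is our contribution. For a common value $k\ge2$, we obtain an exact polyhedral criterion and sharp bounds on the number of chords, but no full combinatorial characterization. We show that the cycles alone do not decide that case.

In Section 2, we review related work. In Section 3, we reduce compatibility to the integrality of certain polytopes and prove the characterizations. In Section 4, we apply them to sums of $k$-sum objectives, to randomization and to submodularity. Section 5 concludes.

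## 2 Literature Review

For a single set, the worst case is well understood. Lai and Robbins [13] constructed a coupling under which the maximum is stochastically largest, and Meilijson and Nadas [16] extended the resulting bound to combinatorial objectives. Lin, Sun and Wang [14] recently characterized the marginals for which one coupling attains the sharp bound on an order statistic at every threshold. We ask for simultaneous attainment on overlapping sets.

Worst-case distributions that do not depend on the decision are known when the adversary favors positive dependence. Long, Qi and Zhang [15] constructed them for supermodular recourse costs. Zhou, Gu, Du and Sun [19] studied a two-stage selection problem, and showed that matroids are exactly the independence systems for which the comonotonic coupling is always worst for all first-stage decisions. Their question is the closest to ours. In (1.1), however, the adversary favors negative dependence, and there is no canonical candidate coupling. For the bottleneck objective, the independent distribution is within a factor $e/(e-1)$ of the worst case for every solution, by Agrawal, Ding, Saberi and Ye [1]. The benefit of randomization under ambiguity is studied by Delage, Kuhn and Wiesemann [8] and Delage and Saif [9].

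The matrix classes that appear here come from integer programming. An incidence matrix is *balanced* if every odd cycle has a chord (Berge [2]). It is *strongly unimodular* if it is totally unimodular and remains so when any one entry is set to zero. This is equivalent to every odd cycle having at least two chords; see Crama, Hammer and Ibaraki [7], Conforti and Rao [6], and the survey [5]. Our proofs use only the chord condition. Matrices without odd cycles were studied by Yannakakis [18].

For costs in $\{0,1\}$, our question is one of randomized rounding under constraints, as in Doerr [11] and Budish, Che, Kojima and Milgrom [3]. The new difficulty with general marginals is that different solutions test the same cost against different thresholds, so the roundings must be nested.

## 3 Common Worst-Case Distributions

Replacing $k_S$ by $\min(k_S,|S|)$ changes nothing, so we assume $k_S\le|S|$. We start from the bound underlying [10, 13, 16]. For $k\le|S|$ and every $\lambda$,

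$$h_k(S;\mathbf c)\le k\lambda+\sum_{i\in S}[c_i-\lambda]^+.\tag{3.1}$$

The difference between the two sides is the sum of $[\lambda-c_i]^+$ over the $k$ largest costs and of $[c_i-\lambda]^+$ over the others. Hence equality holds exactly when $k$ of the costs are at least $\lambda$ and the others are at most $\lambda$.

The expectation of the right side depends only on the marginals. Therefore, if some $P\in\mathcal P$ gives equality almost surely, the worst-case distributions for $S$ are exactly those that do so.

We use three classical facts.

**(F1)** Suppose a 0/1 matrix is balanced, that is, it has no square submatrix of odd order with exactly two ones in each row and column. Impose $\mathbf 0\le\mathbf w\le\mathbf 1$ and, for each row $\mathbf a$, one of $\mathbf a\mathbf w\le1$, $\mathbf a\mathbf w=1$, $\mathbf a\mathbf w\ge1$. The resulting polytope is integral [2, 12].

**(F2)** A $0,\pm1$ matrix is totally unimodular if and only if every square submatrix with an even number of nonzeros in each row and column has entry sum divisible by four [4].

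**(F3)** A polytope defined by a totally unimodular matrix and integer bounds is integral. This includes network flow polytopes with integer bounds [17].

### 3.1 Construction of the Distribution

For a linear order $\prec$ on $\mathcal F$, define a polytope with one variable for each edge of $G$:

$$\Pi(\prec)=\Big\{\mathbf z\ \Big|\ \sum_{i\in S}z_{iS}=k_S\ \ \forall S\in\mathcal F,\quad 0\le z_{iS}\le z_{iT}\le1\ \ \forall S\preceq T,\ i\in S\cap T\Big\}.\tag{3.2}$$

The construction below extends the two-step procedure of [10, Section 3.1], which draws an extreme point and then draws the costs conditionally.

**Proposition 1.** *The family $\mathcal F$ is $\kappa$-compatible if and only if $\Pi(\prec)$ is integral for every linear order $\prec$.*

*Proof.* Suppose the polytopes are integral, and fix the marginals. Let $\lambda_S$ be the smallest $t\ge0$ with $\sum_{i\in S}\Pr(\tilde c_i>t)\le k_S$. Then $\sum_{i\in S}\Pr(\tilde c_i\ge\lambda_S)\ge k_S$. So there is $\theta_S\in[0,1]$ such that the numbers

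$$y_{iS}=\Pr(\tilde c_i>\lambda_S)+\theta_S\Pr(\tilde c_i=\lambda_S),\qquad i\in S,$$

sum to $k_S$. Order the sets by decreasing $\lambda_S$, breaking ties by increasing $\theta_S$ and then arbitrarily. Then $\mathbf y\in\Pi(\prec)$. Generate the costs as follows.

(a) Draw a random integer point $\tilde{\mathbf z}$ of $\Pi(\prec)$ with mean $\mathbf y$.

(b) For each $i$, let $a_i$ be the largest $y_{iS}$ with $\tilde z_{iS}=0$, or $0$ if there is none. Let $b_i$ be the smallest $y_{iS}$ with $\tilde z_{iS}=1$, or $1$ if there is none. Draw $U_i$ uniformly from $(a_i,b_i)$, and let $\tilde c_i$ be the $(1-U_i)$-quantile of the $i$th marginal.

Along the sets containing $i$, the entries $\tilde z_{iS}$ consist of zeros followed by ones. Each position of the switch has probability equal to the length of the corresponding interval. Hence $U_i$ is uniform on $(0,1)$, and the marginals are correct.

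Moreover, $\tilde z_{iS}=1$ exactly when $U_i<y_{iS}$. It follows that $\tilde c_i\ge\lambda_S$ when $\tilde z_{iS}=1$, and $\tilde c_i\le\lambda_S$ otherwise. Equality therefore holds in (3.1) for every $S$, which proves (1.2).

Conversely, suppose $\mathcal F$ is compatible and let $\mathbf y\in\Pi(\prec)$. Choose positive half-integers $\lambda_S$ that strictly decrease along $\prec$. The inequalities in (3.2) allow us to choose integer-valued marginals with $\Pr(\tilde c_i>\lambda_S)=y_{iS}$ for all $i\in S$.

For a single set, (3.2) is integral, so the construction above gives equality in (3.1) at $\lambda_S$. Under a common worst-case distribution, exactly $k_S$ costs in each $S$ must therefore exceed $\lambda_S$. The indicators of the events $\{\tilde c_i>\lambda_S\}$ form a random integer point of $\Pi(\prec)$ with mean $\mathbf y$. □

**Remark 1.** Suppose $\mathcal F$ is compatible and listed explicitly, and the marginals are rational with finite support. Then step (a) can be carried out in polynomial time with polynomially many vertices, by the algorithmic form of Carathéodory's theorem [17]. In step (b), all the $U_i$ can be obtained by rescaling one uniform variable. This gives a common worst-case distribution with polynomially many scenarios.

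Our counterexamples for general marginals have the following form.

**Lemma 1.** *Let $C$ be an odd cycle and fix the marginals. Suppose each set $S$ on $C$ has a threshold $\lambda_S$ such that:*

*(a) each of the two neighbors of $S$ on $C$ has cost above $\lambda_S$ with probability $1/2$ and below $\lambda_S$ with probability $1/2$;*

*(b) exactly $k_S-1$ of the other elements of $S$ have costs surely above $\lambda_S$, and the rest have costs surely below it.*

*Then there is no common worst-case distribution.*

*Proof.* Equality holds in (3.1) exactly when the two neighbors of $S$ fall on opposite sides of $\lambda_S$. This can be arranged for one set, so a common worst-case distribution must arrange it for every set on $C$.

For an element of $C$, the events of exceeding its two neighboring thresholds are nested and have equal probability, so they coincide almost surely. The elements must thus be alternately high and low around $C$. This is impossible because their number is odd. □

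**Example 1.** Let $k=1$ and $\mathcal F=\{\{1,2,3\},\{2,3,4\},\{3,4,5\}\}$. The incidence matrix is an interval matrix and hence totally unimodular. However, the odd cycle

$$\{1,2,3\},\ 2,\ \{2,3,4\},\ 4,\ \{3,4,5\},\ 3$$

has only one chord. Let $\tilde c_1=\tilde c_5=0$, let $\tilde c_3$ be uniform on $\{0,1\}$, and let $\tilde c_2,\tilde c_4$ be uniform on $\{0,2\}$. The three worst-case costs are $3/2$, $2$ and $3/2$.

The first and third require $\tilde c_2$ and $\tilde c_4$ to be high exactly when $\tilde c_3$ is low. The second requires exactly one of them to be high. In fact, the three maxima sum to at most $2+\tilde c_2+\tilde c_3+\tilde c_4$. Their expected sum is therefore at most $9/2$, although the worst-case costs sum to $5$.

### 3.2 The Bottleneck Objective

We first prove a necessary condition that holds for every $k$. Let $\mathcal F_k$ consist of the members of $\mathcal F$ with more than $k$ elements. The other members impose no condition, since their expected cost depends only on the marginals.

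**Proposition 2.** *If $\mathcal F$ is $k$-compatible, then every odd cycle of $\mathcal F_k$ has at least two chords.*

*Proof.* Let $C$ be an odd cycle of $\mathcal F_k$ with at most one chord. Call the elements not on $C$ *outer*. Give them distinct deterministic costs in $\{1,\dots,n\}$, and let each element on $C$ have cost uniform on $\{0,3n\}$. If there is a chord $iS$, modify this as follows.

(a) If $|S|=k+1$, then $S$ has $k-2$ outer elements. Let $\tilde c_i$ be uniform on $\{1/2,3n\}$ and put $\lambda_S=1/4$.

(b) If $|S|\ge k+2$, change the costs of $k-1$ outer elements of $S$ to $n+2,\dots,n+k$. Let $\tilde c_i$ be uniform on $\{0,n+1\}$ and put $\lambda_S=n+3/2$.

In either case $S$ satisfies the conditions of Lemma 1.

Now let $T$ be a set on $C$ that is not an end of a chord. For $t=0,\dots,n$, count the outer elements of $T$ with cost above $t+3/4$. The count starts at $k-1$ or more, ends at $k-1$ or less, and falls by at most one at each step. Choose $\lambda_T=t+3/4$ where it equals $k-1$. This threshold lies between the two values of every element on $C$, so Lemma 1 applies. □

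For sufficiency we need two observations on parity.

**(O1)** A chord splits a cycle through $m$ sets into two shorter cycles through $m_1$ and $m_2$ sets, where $m_1+m_2=m+1$. In particular, one part of an even cycle is odd. Any other chord is either a chord of one of the parts or *crosses* the first, meaning that their four ends are distinct and alternate around the cycle.

**(O2)** Let $iS$ and $i'S'$ be crossing chords of an odd cycle $C$, each splitting it into two even cycles. Orient $C$ so that their ends occur in the order $i,i',S,S'$. Let $\alpha,\beta,\gamma,\delta$ be the lengths of the four successive arcs, starting from $i$. Then

$$\alpha+\beta+1\equiv\beta+\gamma+1\equiv0\pmod 4.$$

Since $\alpha$ is even, this gives $\alpha+\gamma\equiv0$ and $\beta+\delta\equiv2\pmod4$. So the two chords form an odd cycle $D$ with the first and third arcs, and an even cycle $D'$ with the second and fourth. The cycle $D$ is shorter than $C$ unless $\beta=\delta=1$.

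Given a linear order $\prec$, call a cycle *ordered* if, for every chord $iS$, the set $S$ precedes both neighbors of $i$ on the cycle.

**Lemma 2.** *If $G$ has an ordered odd cycle, then it has an odd cycle with at most one chord.*

*Proof.* Suppose an ordered cycle has chords at an element $i$. Splitting it along the chord $iS$ with $S$ latest gives two ordered cycles. Indeed, the remaining chords at $i$ lead to sets that precede $S$, and all other elements keep their neighbors.

Let $C$ be a shortest ordered odd cycle, and assume it has at least two chords. Split it in this way at any element that has a chord. Both parts are even by minimality. Both are chordless, since a further split would give a shorter ordered odd cycle by (O1). Consequently each element has at most one chord, and any two chords cross.

Take chords $iS$ and $i'S'$ with $S\prec S'$, and apply (O2). Since $C$ is ordered, $S$ is not a neighbor of $i'$ on $C$, so $\beta>1$. If also $\delta>1$, then $i$ and $i'$ have no chords in $D$, while the other elements of $D$ keep their neighbors. This would make $D$ a shorter ordered odd cycle. Hence

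$$S\prec S'\quad\Longrightarrow\quad iS'\text{ is an edge of }C\text{ and }i'S\text{ is not}.\tag{3.3}$$

An element has two neighbors on $C$, so (3.3) allows at most three chords.

(a) If there are two chords, then $iS'$ is the only chord of the odd cycle $D$.

(b) Suppose the chords are $i_1S_1$, $i_2S_2$, $i_3S_3$ with $S_1\prec S_2\prec S_3$. By (3.3), $C$ contains the path $S_2,i_1,S_3,i_2$. Apply (O2) to the first and third chords. The even cycle $D'$ consists of an arc from $i_3$ to $S_1$ and the path $S_1,i_1,S_3,i_3$. It avoids $S_2$ and $i_2$.

Replace its edge $i_1S_3$ by the path $i_1,S_2,i_2,S_3$. The result is an odd cycle that uses all three chords of $C$. Its only possible chords are $i_1S_3$, $i_2S_1$ and $i_3S_2$, and (3.3) excludes the last two. □

**Theorem 1.** *The family $\mathcal F$ is $1$-compatible if and only if every odd cycle has at least two chords, that is, if and only if its incidence matrix is strongly unimodular.*

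*Proof.* Necessity is Proposition 2, since singletons lie on no cycle.

For sufficiency, fix an order and pass to the increments $w_{iT}$ defined by

$$z_{iS}=\sum_{T\preceq S,\ i\in T}w_{iT}.\tag{3.4}$$

This change of variables preserves integrality in both directions. It maps $\Pi(\prec)$ onto $\{\mathbf w\ge\mathbf0\mid M\mathbf w=\mathbf1\}$, where $M$ has a one in row $S$ and column $(i,T)$ exactly when $i\in S$ and $T\preceq S$. The upper bounds are redundant because $k=1$.

Suppose $M$ is not balanced. Then it has a submatrix that is the incidence matrix of a single cycle of odd order at least three. Columns belonging to the same element have nested supports, so the columns of this submatrix belong to distinct elements. They therefore define an odd cycle of $G$.

Let $iS$ be a chord of this cycle, and let $(i,T)$ be the column used for $i$. Its entry in row $S$ is zero, so $S\prec T$. Both neighbors of $i$ on the cycle equal or follow $T$. The cycle is thus ordered, and Lemma 2 contradicts the hypothesis.

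Hence $M$ is balanced, and the result follows from (F1) and Proposition 1. □

**Remark 2.** Under the constructed distribution, $\max_{i\in S}\tilde c_i\ge\lambda_S$, and at most one cost in $S$ exceeds $\lambda_S$. Therefore

$$\Pr\Big(\max_{i\in S}\tilde c_i>t\Big)=\min\Big(1,\sum_{i\in S}\Pr(\tilde c_i>t)\Big),\qquad\forall t,\ \forall S\in\mathcal F.$$

All the maxima are stochastically largest at once. Thus the theorem of Lai and Robbins [13] extends from one set to exactly the strongly unimodular families.

### 3.3 General Values of k

A *block* of a graph is a maximal 2-connected subgraph or a bridge.

**Theorem 2.** *The following are equivalent:*

*(a) $\mathcal F$ is $\kappa$-compatible for every $\kappa$.*

*(b) $\mathcal F$ is $\kappa$-compatible for every $\kappa$ with entries in $\{1,2\}$.*

*(c) Every odd cycle has at least three chords.*

*(d) Every block of $G$ is complete bipartite or has no odd cycle.*

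*Proof.* Clearly (a) implies (b).

*(b) implies (c).* By Theorem 1, every odd cycle has at least two chords. Suppose one has exactly two, $iS$ and $i'S'$. If $S$ is not a neighbor of $i'$ on the cycle, place $S$ first in an order and $S'$ next, if it differs from $S$. The cycle is then ordered, which is impossible by Lemma 2. So $i'S$ is an edge of the cycle, and by symmetry so is $iS'$.

Take $k_{S'}=2$ and all other entries of $\kappa$ equal to one. Let $\tilde c_i$ be uniform on $\{0,4\}$ and $\tilde c_{i'}$ uniform on $\{2,6\}$. Let the other costs on the cycle be uniform on $\{0,6\}$, and all remaining costs zero. Lemma 1 applies with $\lambda_S=5$, $\lambda_{S'}=1$ and all other thresholds equal to $3$. This contradicts (b).

*(c) implies (d).* Let $B$ be a block with an odd cycle, and let $C$ be a shortest odd cycle in $B$. By (O1), each chord splits $C$ into two chordless even cycles, so any two chords cross. By (O2) and minimality, $\beta=\delta=1$ for every pair of chords. The ends of any three chords therefore span a $K_{3,3}$. Extend it to a maximal complete bipartite subgraph $K$ of $B$. We show that $K=B$.

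Suppose a vertex $v$ of $B$ outside $K$ has two neighbors $a_1,a_2$ in $K$. By maximality, it is not adjacent to some $a_3$ on the same side of $K$. With $b_1,b_2$ on the other side, $v,a_1,b_1,a_3,b_2,a_2$ is an odd cycle with only two chords. So each vertex of $B$ outside $K$ has at most one neighbor in $K$.

If $K\ne B$, then 2-connectivity gives a path with distinct ends in $K$ and a nonempty interior outside $K$. Take a shortest one. By minimality and the preceding paragraph, no further edge joins an interior vertex to the path or to $K$.

If its ends are on opposite sides of $K$, close it by paths in $K$ of lengths one and three. Otherwise, close it by paths of lengths two and four. Each resulting cycle has at most two chords, and one of the two cycles is odd. This contradicts (c).

*(d) implies (a).* Fix an order and $\mathbf y\in\Pi(\prec)$. A *rounding* on a subgraph $H$ of $G$ is a random 0/1 vector $\tilde{\mathbf z}$ on the edges of $H$ with three properties:

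- its mean agrees with $\mathbf y$;
- it is nondecreasing along $\prec$ at each element;
- at each set, its sum over the edges of $H$ is the floor or ceiling of the corresponding sum of $\mathbf y$.

By Proposition 1, it suffices to find a rounding on $G$. We find one on each block and then join them.

First let $H$ be a block without odd cycles. Its constraint matrix has a sum row for each set and a difference row for each pair of consecutive edges at an element. Consider a submatrix as in (F2). Each of its difference rows contains both nonzero entries or neither, and so contributes zero. The entry sum is thus $|E|$, where $E$ consists of the edges $iS$ for which column $iS$ and row $S$ both belong to the submatrix.

Every set has even degree in $E$. So does every element, because its columns contain an even number of nonzeros, of which an even number lie in difference rows. Hence $E$ is an edge-disjoint union of cycles, each of length divisible by four. Facts (F2) and (F3) now give a rounding.

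Next let $H$ be complete bipartite, with sets $S_1\prec\dots\prec S_r$. Use the increments (3.4) within $H$, and view $w_{iS_t}$ as a flow from element $i$ to node $t$. Each element receives at most one unit from a source, and the nodes form a directed path $1\to2\to\dots\to r\to\text{sink}$. The arc leaving node $t$ carries $\sum_i z_{iS_t}$, which has integer lower and upper bounds. So (F3) again gives a rounding.

Finally, suppose two subgraphs with roundings share exactly one vertex. Let $U$ be uniform on $(0,1)$.

If the shared vertex is an element $i$, then monotonicity and the means determine the distribution of its entries in each subgraph. It is the distribution of the indicators of $\{U<y_{iS}\}$. Generate both collections from the same $U$, so that their union is monotone.

If the shared vertex is a set, let $f_1,f_2$ be the fractional parts of its two partial sums of $\mathbf y$. Round the first sum up when $U<f_1$, and the second when $U>1-f_2$. Their total is then the floor or ceiling of its mean.

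In either case, complete the two roundings from their conditional distributions. Repeating this over the blocks of each component gives a rounding on $G$. □

We now return to a common value of $k$, as in (1.1).

**Theorem 3.** *Let $k\ge2$.*

*(a) If $\mathcal F$ is $k$-compatible, then every odd cycle of $\mathcal F_k$ has at least two chords. The converse holds if no member of $\mathcal F$ has more than $k+1$ elements.*

*(b) If every odd cycle of $\mathcal F_k$ has at least three chords, then $\mathcal F$ is $k$-compatible. The converse holds if each member of $\mathcal F_k$ has $k-1$ elements that lie in no other member.*

*Proof.* The first assertions follow from Proposition 2 and Theorem 2.

For the converse in (a), all members of $\mathcal F_k$ have $k+1$ elements. Replacing $\mathbf z$ by $\mathbf1-\mathbf z$ and reversing the order turns (3.2) into the polytope for $k=1$. It is integral by Theorem 1 and Proposition 1.

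For the converse in (b), part (a) leaves only odd cycles with exactly two chords to exclude. Use the marginals, thresholds and values $k_T\in\{1,2\}$ from the proof that (b) implies (c) in Theorem 2. In each set $T$ on the cycle, raise the costs of $k-k_T$ private elements from $0$ to $6$. Lemma 1 then applies with the common value $k$. □

**Example 2.** Consider the sets $\{1,2\}$, $\{1,2,3\}$, $\{1,2,4\}$, $\{3,5\}$ and $\{4,5\}$. Their odd cycles pass through all five sets and have exactly two chords. Fix $k\ge2$ and pad the sets with private elements, which changes no cycle or chord. By Theorem 3, the family is $k$-compatible if each set is padded to size $k+1$, and is not if each is padded to size $k+2$. So neither number of chords in Theorem 3 can be improved.

**Example 3.** The rows and columns of a rectangular array of costs form a family without odd cycles, since rows and columns alternate along any cycle. The six feasible solutions of the $3\times3$ assignment problem also have no odd cycle, since each cell lies in one even and one odd permutation. Both families are compatible for every $\kappa$.

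For the $r\times r$ assignment problem with $r\ge4$, the transpositions $(1\,4)$, $(2\,4)$, $(3\,4)$ and the cells $(1,1)$, $(2,2)$, $(3,3)$ form a chordless odd cycle. This problem is not $k$-compatible for any $k<r$.

### 3.4 Extensions to All k at Once and to Binary Costs

**Theorem 4.** *Let the members of $\mathcal F$ be distinct. The following are equivalent:*

*(a) For all marginals, one distribution attains $Z_k(S)$ for every $S\in\mathcal F$ and every $k$.*

*(b) Every cycle of $G$ is even and contains only sets with two elements.*

*Proof.* We may assume $n\ge2$. List each set $n$ times, and let $G^*$ be the resulting incidence graph. A distribution as in (a) serves every $\kappa$ on the enlarged family. Conversely, assigning the values $1,\dots,n$ to the copies of each set recovers (a). So (a) holds exactly when $G^*$ satisfies Theorem 2(d).

Assume (b). A set $S$ with at least three elements lies on no cycle of $G$, so deleting it separates its elements from one another. Its copies and its elements therefore form a complete bipartite block of $G^*$. All other cycles use only two-element sets. These sets are the edges of a bipartite multigraph on $\mathcal N$, so the cycles are even.

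Assume instead that a cycle $C$ violates (b). The block of $G^*$ containing $C$ contains all copies and all elements of the sets on $C$. These sets are distinct, so the block is not complete bipartite. It also has an odd cycle: either $C$ itself, or a cycle through three copies and three elements of one set. □

For comparison, we derive the first row of the table in Section 1 from the classical facts.

**Proposition 3.** *Restrict the marginals to $\{0,1\}$. A common worst-case distribution always exists for $k=1$ if and only if the incidence matrix is balanced. It always exists for every $\kappa$, or for all $k$ at once, if and only if the matrix is totally unimodular.*

*Proof.* Let $\mathbf p=\mathbb E\tilde{\mathbf c}$, and write $p(S)$ and $\tilde c(S)$ for sums over $S$. The expected cost of $S$ is at most $\min(k,p(S))$. Equality holds if $\tilde c(S)\le k$ surely or $\tilde c(S)\ge k$ surely.

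For a balanced matrix, (F1) writes $\mathbf p$ as an average of 0/1 vectors that meet this requirement for $k=1$ and all $S$. For a totally unimodular matrix, (F3) gives vectors with $\lfloor p(S)\rfloor\le\tilde c(S)\le\lceil p(S)\rceil$, which meet it for every $k$.

If the matrix is not balanced, apply Lemma 1 to a chordless odd cycle, with fair coins on the cycle and zero costs elsewhere.

If the matrix is not totally unimodular, take a submatrix violating (F2). Put fair coins on its columns and zero costs elsewhere. For each of its nonzero rows, let $k_S$ be half the row sum. By (3.1) with $\lambda=1/2$, a common worst-case distribution would select columns containing exactly half the ones of each row. These columns would contain an odd number of ones in total, although each has an even sum. □

## 4 Additivity, Randomization and Submodularity

Compatibility can also be stated in terms of optimal values. In this section, we abbreviate $h_{k_S}(S;\tilde{\mathbf c})$ to $h_S$ and $Z_{k_S}(S)$ to $Z_S$.

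**Theorem 5.** *For fixed marginals and $\kappa$, the following are equivalent:*

*(a) A common worst-case distribution exists.*

*(b) For all weights $w_S\ge0$,*

$$\max_{P\in\mathcal P}\mathbb E_P\sum_{S\in\mathcal F}w_Sh_S=\sum_{S\in\mathcal F}w_SZ_S.$$

*(c) For all fixed charges $d_S\ge0$ and every probability vector $\mathbf q$ on $\mathcal F$,*

$$\max_{P\in\mathcal P}\sum_{S\in\mathcal F}q_S\,(d_S+\mathbb E_Ph_S)\ge\min_{S\in\mathcal F}(d_S+Z_S).$$

*Proof.* The maxima are attained, since $\mathcal P$ is weakly compact and the objectives are continuous and uniformly integrable over it. Clearly (a) implies (b), and (b) implies (c).

Assume (c). Choose the charges so that $d_S+Z_S$ is constant, and take $\mathbf q$ uniform. Then some $P$ satisfies $\sum_S(\mathbb E_Ph_S-Z_S)\ge0$. No term is positive, so all terms vanish. □

Thus Theorems 1 and 2 identify exactly the families for which randomization never helps, whatever the marginals and fixed charges. In Example 1 with charges $1/2,0,1/2$, every solution has worst-case cost $2$, while a uniformly random solution has worst-case cost at most $11/6$.

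We can also extend the submodularity theorem of [10] to sums of $k$-sum objectives. For weights $w_S\ge0$ and $T\subseteq\mathcal N$, define

$$W(T)=\max_{P\in\mathcal P}\mathbb E_P\sum_{S\in\mathcal F}w_S\,h_{k_S}(S\cap T;\tilde{\mathbf c}).\tag{4.1}$$

**Corollary 1.** *If $\mathcal F$ is $\kappa$-compatible, then $W(T)=\sum_S w_SZ_{k_S}(S\cap T)$, and $W$ is monotone and submodular.*

*Proof.* Set the costs outside $T$ to zero and apply Theorem 5. Each $Z_k$ is monotone and submodular by [10, Theorem 5], and hence so is each term of the sum. □

The hypothesis cannot simply be dropped. Take $k=1$, unit weights, fair 0/1 costs, and the five pairs in $\{1,2,3,4\}$ other than $\{3,4\}$. View the pairs as the edges of a graph. Since

$$\mathbb E\max(\tilde c_i,\tilde c_j)=1-\tfrac12\Pr(\tilde c_i=\tilde c_j),$$

the value $2W(T)$ is the total degree of $T$ minus the least number of edges inside $T$ left uncut by a bipartition. This gives

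$$W(\{1,2,3\})+W(\{1,2,4\})=7<\tfrac{15}{2}=W(\{1,2\})+W(\{1,2,3,4\}).$$

## 5 Conclusions

In this paper, we have studied when one joint distribution is worst for every feasible solution. The condition on odd cycles is one chord for the bottleneck objective with binary costs, two chords for the bottleneck objective with arbitrary costs, and three chords when each solution may have its own $k$. In particular, strong unimodularity has an exact probabilistic meaning. The conditions are restrictive, and already for the $4\times4$ bottleneck assignment problem the dependence of the worst-case distribution on the solution is unavoidable.

Two questions remain open. The first is a combinatorial characterization for a common $k\ge2$, which by Example 2 must use more than the cycles. The second is to determine the families for which randomization never helps when there are no fixed charges. Compatibility is sufficient for this, but the necessity argument in Theorem 5 uses the charges.

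## References

[1] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1):150–162, 2012.

[2] C. Berge. Balanced matrices. *Mathematical Programming*, 2:19–31, 1972.

[3] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: Theory and applications. *American Economic Review*, 103(2):585–623, 2013.

[4] P. Camion. Characterization of totally unimodular matrices. *Proceedings of the American Mathematical Society*, 16(5):1068–1073, 1965.

[5] M. Conforti, G. Cornuéjols, and K. Vušković. Balanced matrices. *Discrete Mathematics*, 306:2411–2437, 2006.

[6] M. Conforti and M. R. Rao. Structural properties and recognition of restricted and strongly unimodular matrices. *Mathematical Programming*, 38:17–27, 1987.

[7] Y. Crama, P. L. Hammer, and T. Ibaraki. Strong unimodularity for matrices and hypergraphs. *Discrete Applied Mathematics*, 15:221–239, 1986.

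[8] E. Delage, D. Kuhn, and W. Wiesemann. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science*, 65(7):3282–3301, 2019.

[9] E. Delage and A. Saif. The value of randomized solutions in mixed-integer distributionally robust optimization problems. *INFORMS Journal on Computing*, 34(1):333–353, 2022.

[10] A. Dhara and K. Natarajan. On the polynomial solvability of distributionally robust k-sum optimization. *Optimization Methods and Software*, 32(4):738–753, 2017.

[11] B. Doerr. Nonindependent randomized rounding and an application to digital halftoning. *SIAM Journal on Computing*, 34(2):299–317, 2004.

[12] D. R. Fulkerson, A. J. Hoffman, and R. Oppenheim. On balanced matrices. *Mathematical Programming Study*, 1:120–132, 1974.

[13] T. L. Lai and H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73(2):286–288, 1976.

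[14] L. Lin, L. Sun, and R. Wang. Optimal transport and risk measurement for order statistics. Preprint, arXiv:2611.39372.

[15] D. Z. Long, J. Qi, and A. Zhang. Supermodularity in two-stage distributionally robust optimization. *Management Science*, 70(3):1394–1409, 2024.

[16] I. Meilijson and A. Nadas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 16(3):671–677, 1979.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. John Wiley & Sons, 1986.

[18] M. Yannakakis. On a class of totally unimodular matrices. *Mathematics of Operations Research*, 10(2):280–304, 1985.

[19] Y. Zhou, Y. Gu, D. Du, and H. Sun. Two-stage matroid selection under distributional ambiguity and tail risk. Preprint, arXiv:2612.43634.
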